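\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathcal{P}_+}
\newcommand{\ID}{\mathrm{ID}_+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fmax}{\Box\hspace{-.55em}\lor}
\newcommand{\bmax}{\cup\hspace{-.52em}\lor}

\begin{document}

\title{A short proof of Ueda's identities for additive and max-convolution semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ueda showed that the limit map in the law of large numbers for the free multiplicative convolution turns rescaled free powers ($t\ge1$) and Boolean powers ($t>0$) of a probability measure on $[0,\infty)$ into max-convolution powers. We derive both identities from one comparison lemma for the self-energy function. The proof needs no information on the atoms, supports or S-transforms of the additive powers. The Belinschi--Nica and classical versions follow.
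\end{abstract}

\section{Introduction}

Let $\PP$ be the set of probability measures on $[0,\infty)$. For $\mu\in\PP$ and $c>0$, let $D_c(\mu)$ and $\mu^{1/n}$ be the images of $\mu$ under $y\mapsto cy$ and $y\mapsto y^{1/n}$. The law of large numbers for the {\it free multiplicative convolution} $\boxtimes$ says that the weak limit
\begin{align*}
\Phi(\mu):=\lim_{n\to\infty}(\mu^{\boxtimes n})^{1/n}\in\PP
\end{align*}
exists. It was proved by Tucci \cite{T10} for compactly supported $\mu$, and by Haagerup and M\"oller \cite{HM13} in general.

The {\it free max-convolution} is due to Ben Arous and Voiculescu \cite{BAV06}, and the {\it Boolean max-convolution} to Garza Vargas and Voiculescu \cite{GV}. Their powers $\mu^{\fmax t}$ and $\mu^{\bmax t}$ are recalled in Section 2.3. In \cite{U21}, Ueda discovered that $\Phi$ links them to the {\it free} and {\it Boolean additive convolutions} $\boxplus$ and $\uplus$. The four theorems below are Theorems 1.1--1.4 of that paper, and our purpose is to give a simpler proof of them.

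Sections 3.1 and 3.2 treat the two basic identities.

\begin{theorem}\label{thm:free}
For every $\mu\in\PP$ and $t\ge1$,
\begin{align*}
\Phi(D_{1/t}(\mu^{\boxplus t}))=\Phi(\mu)^{\fmax t}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:Boolean}
For every $\mu\in\PP$ and $t>0$,
\begin{align*}
\Phi(D_{1/t}(\mu^{\uplus t}))=\Phi(\mu)^{\bmax t}.
\end{align*}
\end{theorem}

Section 3.3 concerns the {\it Belinschi--Nica semigroup} \cite{BN08} and its max-analogue \cite{U19},
\begin{align*}
B_t(\mu):=(\mu^{\boxplus(1+t)})^{\uplus\frac1{1+t}},\qquad
B_t^\lor(\mu):=(\mu^{\fmax(1+t)})^{\bmax\frac1{1+t}}.
\end{align*}

\begin{theorem}\label{thm:BN}
For every $\mu\in\PP$ and $t\ge0$, we have $\Phi(B_t(\mu))=B_t^\lor(\Phi(\mu))$.
\end{theorem}

Section 3.4 deals with the classical convolution. Let $\ID$ be the set of infinitely divisible laws on $[0,\infty)$, let $\X:\PP\to\ID$ be the {\it Boolean-classical Bercovici--Pata bijection} \cite{BP99,BN08}, and put
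\begin{align*}
\Psi:=\X^\lor\circ\Phi\circ\X^{-1},\qquad\text{where}\quad
\X^\lor(\rho)([0,x]):=\exp\left(1-\frac1{\rho([0,x])}\right).
\end{align*}

\begin{theorem}\label{thm:classical}
For every $\mu\in\ID$ and $t>0$, we have $\Psi(D_{1/t}(\mu^{*t}))=\Psi(\mu)^{\lor t}$.
\end{theorem}

The proof in \cite{U21} starts from the formula of Haagerup and M\"oller for $\Phi(\mu)$ in terms of the S-transform. It also uses the monotonicity and range of the S-transform, the formulas of \cite{BN08} for the S-transforms of additive powers, the theorem of \cite{BB04} on atoms of free powers, and Julia--Carath\'eodory derivatives. The two supports are then matched, in the free case separately for small and large $\mu(\{0\})$. The matching can be shortened by using quantile functions, as provided by the T-transform of Arizmendi, Fujie, Perales and Ueda \cite[Section 2.4.3]{AFPU}. That route still rests on the Haagerup--M\"oller formula and on the formulas of \cite{BN08}, which are needed for unbounded measures and on their whole domains.

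We use none of these results. Instead, we follow a single inequality for the self-energy function $E_\mu$,
\begin{align}\label{eq:test}
E_\mu(-rx)\le x,\qquad r,x>0.
\end{align}
It makes sense for every $\mu\in\PP$, so there are no domains to compare. Multiplicative powers act on it only through $x$: it is unchanged when $(\mu,x)$ is replaced by $(\mu^{\boxtimes n},x^n)$. In the limit, \eqref{eq:test} therefore compares $r$ with the {\it odds} that $\Phi(\mu)$ gives to $[0,x]$. Rescaled additive powers act on it only through $r$, by the substitution $r\mapsto tr+t-1$ in the free case and $r\mapsto tr$ in the Boolean case. These substitutions are exactly what the two max-convolution powers do to odds.

Apart from the definitions and basic properties of the additive powers, the only input for Theorems \ref{thm:free}--\ref{thm:BN} is the multiplicativity of the S-transform. Even the existence of $\Phi(\mu)$ comes out of the argument (Remark \ref{rem:existence}).

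Several ingredients have earlier sources. The kernel in the proof of Proposition \ref{prop:odds} is taken from \cite[Lemma 5]{HM13}, and the extension of the S-transform by $\infty$ from \cite[Remark 2.8]{AFPU}. For non-Dirac $\mu$ with $\int\log^+y\,d\mu(y)<\infty$, the formula in that proposition is equivalent, through \cite[Corollary 1]{HM13}, to the description of Brown measures of $R$-diagonal operators by Haagerup and Schultz \cite[Section 4]{HS07}; see Zhong \cite[Lemma 4.3]{Z}. Equation \eqref{eq:sub} is a form of the subordination relation of Belinschi and Bercovici \cite[Theorem 2.5]{BB04}. We prove both statements directly. Related homomorphisms from additive convolutions to max-convolutions were found by Hasebe and Ueda \cite{HU}.

Section 4 illustrates the method on stable laws and the Marchenko--Pastur law.

\section{Preliminaries}

\subsection{Free and Boolean additive convolutions}

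For $\mu\in\PP$ and $z\in\mathbb C\setminus[0,\infty)$, put
\begin{align*}
F_\mu(z):=\left(\int\frac{d\mu(y)}{z-y}\right)^{-1},\qquad E_\mu(z):=z-F_\mu(z).
\end{align*}
The {\it self-energy function} $E_\mu$ is analytic there, and $\operatorname{Im}E_\mu\le0$ on the upper half-plane $\mathbb C^+$. On a truncated cone $\{w:\operatorname{Im}w>\beta,\ |\operatorname{Re}w|<\alpha\operatorname{Im}w\}$, the function $F_\mu$ has an analytic right inverse $w\mapsto w+\varphi_\mu(w)\in\mathbb C^+$, which defines the {\it Voiculescu transform} $\varphi_\mu$ (see \cite[Section 5]{BV93}). In other words,
\begin{align}\label{eq:phi}
E_\mu(w+\varphi_\mu(w))=\varphi_\mu(w).
\end{align}
The additive powers are defined by
\begin{align*}
\varphi_{\mu^{\boxplus t}}=t\varphi_\mu\quad(t\ge1),\qquad E_{\mu^{\uplus t}}=tE_\mu\quad(t>0);
\end{align*}
see \cite{NS96,BB04} and \cite{SW97}. They belong to $\PP$, as the statements of the theorems presuppose (see \cite[Section 3]{HU} for references). Dilations act by $E_{D_c(\mu)}(z)=cE_\mu(z/c)$ and $\varphi_{D_c(\mu)}(w)=c\varphi_\mu(w/c)$.

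On the negative half-line we write, for $s>0$,
\begin{align}\label{eq:eh}
e_\mu(s):=E_\mu(-s),\qquad h_\mu(s):=\int\frac{s}{s+y}\,d\mu(y),\qquad\text{so that}\quad
\frac{e_\mu(s)}{s}=\frac1{h_\mu(s)}-1.
\end{align}
If $\mu\ne\delta_0$, then $h_\mu$ is an increasing homeomorphism of $(0,\infty)$ onto $(\mu(\{0\}),1)$, and hence $e_\mu(s)/s$ is positive and decreasing. For $\mu=\delta_0$ we have $h_\mu=1$ and $e_\mu=0$.

\subsection{Limit theorem for free multiplicative convolution}

With the substitution $z=-1/s$ in $\int\frac{zy}{1-zy}\,d\mu(y)$, the usual definition of the {\it S-transform} becomes
\begin{align}\label{eq:S}
S_\mu(u-1)=\frac{u}{(1-u)\,h_\mu^{-1}(u)},\qquad \mu(\{0\})<u<1.
\end{align}
We set $S_\mu(u-1):=\infty$ for $0<u\le\mu(\{0\})$. Then $S_\mu$ is a continuous map from $(-1,0)$ to $(0,\infty]$.

By \cite[Corollary 6.6]{BV93}, if $\mu,\nu\ne\delta_0$, then $S_{\mu\boxtimes\nu}=S_\mu S_\nu$ on the interval $(c-1,0)$ where all three functions are finite. If $c>0$, continuity makes both sides infinite at $c-1$, and hence to the left of it. Thus
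\begin{align}\label{eq:mult}
S_{\mu^{\boxtimes n}}=S_\mu^{\,n}\quad\text{on }(-1,0),
\end{align}
which is trivially true for $\mu=\delta_0$ as well.

A measure $\rho\in\PP$ is determined by its {\it odds function}
\begin{align*}
O_\rho(x):=\frac{\rho([0,x])}{\rho((x,\infty))}\in[0,\infty],\qquad x\ge0,
\end{align*}
which is right-continuous. We use the conventions $\sup\emptyset=0$ and $v_+=\max\{v,0\}$.

\begin{proposition}\label{prop:odds}
Let $\mu\in\PP$, and let $x>0$ not be an atom of $\Phi(\mu)$. Then
\begin{align}\label{eq:odds}
O_{\Phi(\mu)}(x)=\sup\{r>0: e_\mu(rx)\le x\}.
\end{align}
\end{proposition}

\begin{proof}
Fix $r>0$ and put $u:=r/(1+r)$. By \eqref{eq:eh} and \eqref{eq:S},
\begin{align*}
e_\mu(rx)\le x\iff h_\mu(rx)\ge u\iff xS_\mu(u-1)\ge1,
\end{align*}
all three conditions being true when $u\le\mu(\{0\})$. By \eqref{eq:mult}, the last condition is unchanged when $(\mu,x)$ is replaced by $(\mu^{\boxtimes n},x^n)$. Hence so is the middle one. Writing $\nu_n:=(\mu^{\boxtimes n})^{1/n}$, we get for every $n$
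\begin{align*}
e_\mu(rx)\le x\iff\int\frac{r}{r+(y/x)^n}\,d\nu_n(y)\ge u.
\end{align*}
The integrand takes values in $[0,1]$. For each $\varepsilon>0$, it tends uniformly to $1$ on $[0,x-\varepsilon]$ and to $0$ on $[x+\varepsilon,\infty)$. So the integral tends to $\Phi(\mu)([0,x])$. Therefore $e_\mu(rx)\le x$ implies $O_{\Phi(\mu)}(x)\ge r$, and $e_\mu(rx)>x$ implies $O_{\Phi(\mu)}(x)\le r$. This proves \eqref{eq:odds}.
\end{proof}

The next lemma covers the free and Boolean cases at once.

\begin{lemma}\label{lem:compare}
Let $a>0$ and $b\ge0$. If $\mu,\nu\in\PP$ satisfy
\begin{align}\label{eq:hyp}
e_\nu(s)=e_\mu(as+be_\nu(s)),\qquad s>0,
\end{align}
then $O_{\Phi(\nu)}=(O_{\Phi(\mu)}-b)_+/a$.
\end{lemma}

\begin{proof}
We claim that, for all $r,x>0$,
\begin{align}\label{eq:shift}
e_\nu(rx)\le x\iff e_\mu((ar+b)x)\le x.
\end{align}
If $\mu=\delta_0$, then $e_\mu=e_\nu=0$ and this is clear. Otherwise, with $s:=rx$, the function
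\begin{align*}
y\longmapsto\frac{e_\mu(as+by)}{y}=\frac{e_\mu(as+by)}{as+by}\cdot\left(\frac{as}{y}+b\right)
\end{align*}
is strictly decreasing on $(0,\infty)$. By \eqref{eq:hyp}, it equals $1$ at $y=e_\nu(s)>0$. So it is at most $1$ at $y=x$ exactly when $e_\nu(s)\le x$, which is \eqref{eq:shift}.

Take the supremum over $r$ in \eqref{eq:shift}. Proposition \ref{prop:odds} gives the assertion for all but countably many $x>0$, and right-continuity gives it for all $x\ge0$.
\end{proof}

\begin{remark}\label{rem:existence}
The proof of Proposition \ref{prop:odds} also shows that $\Phi(\mu)$ exists. It applies verbatim to any subsequential limit $H$ of the distribution functions of $\nu_n$ given by Helly's theorem. Thus $H/(1-H)$ equals the right side of \eqref{eq:odds} at the continuity points of $H$, and $H$ does not depend on the subsequence. Moreover $H(\infty)=1$, because for each fixed $r$ we have $h_\mu(rx)\ge r/(1+r)$ for all large $x$.
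\end{remark}

\subsection{Max-convolutions}

Let $\rho\in\PP$ have distribution function $H$. The classical, free and Boolean {\it max-convolution powers} $\rho^{\lor t}$ ($t>0$), $\rho^{\fmax t}$ ($t\ge1$) and $\rho^{\bmax t}$ ($t>0$) are the measures in $\PP$ whose distribution functions are, respectively,
\begin{align*}
H^t,\qquad (tH-(t-1))_+,\qquad \frac{H}{t-(t-1)H}.
\end{align*}
Since $O_\rho=H/(1-H)$, the last two definitions and that of $\X^\lor$ can be rewritten as
\begin{align}\label{eq:max}
O_{\rho^{\fmax t}}=\frac{(O_\rho-(t-1))_+}{t},\qquad
O_{\rho^{\bmax t}}=\frac{O_\rho}{t},\qquad
\X^\lor(\rho)([0,x])=e^{-1/O_\rho(x)}.
\end{align}

\section{Proof of main theorems}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
Put $\nu:=D_{1/t}(\mu^{\boxplus t})$, so that $\varphi_\nu(w)=\varphi_\mu(tw)$ on a truncated cone. For $w$ in this cone, call the common value $c$ and put $z:=w+c$. By \eqref{eq:phi}, we have $E_\nu(z)=c=E_\mu(tw+c)$. Since $tw+c=tz-(t-1)c$, the identity
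\begin{align}\label{eq:sub}
E_\nu(z)=E_\mu(tz-(t-1)E_\nu(z))
\end{align}
holds on a nonempty open subset of $\mathbb C^+$. As $\operatorname{Im}E_\nu\le0$, both sides are analytic on $\mathbb C^+$, so they agree there. Letting $z\to-s<0$ and using $e_\nu(s)\ge0$, we obtain \eqref{eq:hyp} with $(a,b)=(t,t-1)$. By Lemma \ref{lem:compare} and \eqref{eq:max}, the measures $\Phi(\nu)$ and $\Phi(\mu)^{\fmax t}$ have the same odds function.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Boolean}}

\begin{proof}
For $\nu:=D_{1/t}(\mu^{\uplus t})$ we have $e_\nu(s)=e_\mu(ts)$. Apply Lemma \ref{lem:compare} with $(a,b)=(t,0)$, and compare with \eqref{eq:max}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BN}}

\begin{proof}
Put $q:=1+t$ and $\rho:=D_{1/q}(\mu^{\boxplus q})$. Dilations commute with Boolean powers, so $B_t(\mu)=D_q(\rho^{\uplus 1/q})$. Theorems \ref{thm:Boolean} and \ref{thm:free} give
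\[
\Phi(B_t(\mu))=\Phi(\rho)^{\bmax 1/q}=(\Phi(\mu)^{\fmax q})^{\bmax 1/q}=B_t^\lor(\Phi(\mu)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{classical-label}}\label{sec:classical}
\makeatletter
\begingroup\def\@currentlabel{1.4}\label{classical-label}\endgroup
\makeatother

For $\mu\in\ID$, put $C_\mu(\lambda):=\log\int e^{-\lambda y}\,d\mu(y)$, $\lambda\ge0$. In our notation, the measure $\X^{-1}(\mu)\in\PP$ is characterized by
\begin{align}\label{eq:BP}
e_{\X^{-1}(\mu)}(s)=-s\int_0^\infty C_\mu(v/s)\,e^{-v}\,dv,\qquad s>0
\end{align}
(see \cite[Section 4.1]{HU}).

\begin{proof}
Put $\nu:=D_{1/t}(\mu^{*t})$. Then $C_\nu(\lambda)=tC_\mu(\lambda/t)$, so \eqref{eq:BP} gives $e_{\X^{-1}(\nu)}(s)=e_{\X^{-1}(\mu)}(ts)$. By Lemma \ref{lem:compare}, we have $O_{\Phi(\X^{-1}(\nu))}=O_{\Phi(\X^{-1}(\mu))}/t$. The last formula in \eqref{eq:max} now yields $\Psi(\nu)([0,x])=\Psi(\mu)([0,x])^t$ for all $x\ge0$.
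\end{proof}

\section{Examples}

By \eqref{eq:max}, the map $B_t^\lor$ replaces an odds function $O$ by $(O-t)_+$. Together with Proposition \ref{prop:odds}, this recovers the main examples of \cite[Section 4]{U21}.

\begin{example}
Let $0<\alpha<1$ and $\gamma:=\alpha/(1-\alpha)$. The positive Boolean stable law $b_\alpha^+$ has $e_{b_\alpha^+}(s)=s^{1-\alpha}$, so $O_{\Phi(b_\alpha^+)}(x)=x^\gamma$. The positive free and classical stable laws are $f_\alpha^+=B_1(b_\alpha^+)$ and $c_\alpha^+=\X(b_\alpha^+)$ (see \cite{BP99,BN08}). Hence $\Phi(b_\alpha^+)$, $\Phi(f_\alpha^+)$ and $\Psi(c_\alpha^+)$ are the Dagum, Pareto and Fr\'echet laws, with distribution functions
\begin{align*}
(1+x^{-\gamma})^{-1},\qquad(1-x^{-\gamma})_+,\qquad\exp(-x^{-\gamma}),\qquad x>0.
\end{align*}
\end{example}

\begin{example}
For $\sigma:=\frac12(\delta_0+\delta_2)$ we have $e_\sigma(s)=s/(1+s)$, so $O_{\Phi(\sigma)}(x)=1/(1-x)$ on $(0,1)$. The Marchenko--Pastur law is $\pi=B_1(\sigma)$. Thus $O_{\Phi(\pi)}(x)=x/(1-x)$ on $(0,1)$, and $\Phi(\pi)$ is the uniform distribution on this interval.
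\end{example}

\end{document}
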